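# Estimating SVM Learning Quality Under Interval Uncertainty: A Simpler Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel target alignment and the class separability measure describe how well a feature map separates two classes of examples. When the examples are known only to within intervals, each measure has a range of possible values. Nguyen, Ho, and Kreinovich proved that both ranges are NP-hard to compute. We give a simpler proof, which uses the fixed feature map $\phi(x)=(x,|x|)$ and only asks whether the two classes can have the same average. Neither measure has to be evaluated, and one short argument serves for both.

## 1 Formulation of the Problem

*Examples and features.* We are given $n$ examples $x^{(1)},\ldots,x^{(n)}\in\mathbb R^d$. Of these, $n^+$ are positive ($y_i=1$) and $n^-$ are negative ($y_i=-1$). A Support Vector Machine (SVM) applies a feature map $\phi:\mathbb R^d\to\mathbb R^N$ and looks for a hyperplane between the images of the two classes. The numbers $k_{ij}=\langle\phi(x^{(i)}),\phi(x^{(j)})\rangle$ form the *kernel matrix*.

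*Kernel target alignment (KTA).* The first quality measure [1] is the cosine of the angle between the matrices $(k_{ij})$ and $(y_i\cdot y_j)$:

$$A=\frac{\sum_{i,j}k_{ij}\cdot y_i\cdot y_j}{n\cdot\sqrt{\sum_{i,j}k_{ij}^2}}.$$

*Class separability measure (CSM).* Let $\phi^+$, $\phi^-$, and $\bar\phi$ be the averages of the vectors $\phi(x^{(i)})$ over the positive examples, the negative examples, and all examples. The scatters between and within the classes are

$$s_b=n^+\cdot\|\phi^+-\bar\phi\|^2+n^-\cdot\|\phi^--\bar\phi\|^2,$$

$$s_w=\sum_{i:\,y_i=1}\|\phi(x^{(i)})-\phi^+\|^2+\sum_{i:\,y_i=-1}\|\phi(x^{(i)})-\phi^-\|^2.$$

The second quality measure [7] is the ratio $C=s_b/(s_b+s_w)$.

*Interval uncertainty.* Suppose that for each coordinate of each example, we know only an interval with rational endpoints that contains it. As in [6], an exactly known value is a one-point interval. The problem is to find the ranges $[\underline A,\overline A]$ and $[\underline C,\overline C]$ of the two measures as the coordinates vary independently in their intervals.

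*What is known.* Nguyen, Ho, and Kreinovich [6, Theorems 1 and 2] showed that both problems are NP-hard. Theirs are the only earlier proofs that we know of. From each instance of the partition problem, they build a map $\phi:\mathbb R\to\mathbb R^2$ whose components each have three linear pieces. They compute the kernel matrix, evaluate and bound the numerator and the denominator of $A$, and determine when $A$ reaches the resulting instance-dependent lower bound. For $C$, they carry out a second calculation, based on class averages of the kernel entries, which leads to a different bound.

*What we take from earlier work.* We keep the partition problem and the idea of encoding a sign as an endpoint of the interval $[-s_i,s_i]$. Both are used in [6], and before that in the work of Ferson et al. on the variance of interval data [2]. Encoding discrete choices by equations with absolute values is also a known device; see Mangasarian [5]. For a different problem, that of selecting a subset of exactly known points, Joshi et al. [4, Theorem A.2] reduced partition to the equality of two feature averages.

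## 2 For Both Measures, It Is Already NP-Hard to Check Whether the Value 0 Is Possible

*Main idea.* In [6], it is the denominators that push the examples to the endpoints of their intervals, so each denominator has to be calculated. We let the feature $|x|$ do this job instead. It is then enough to know when the numerators vanish.

**Theorem 1.** *For interval data, it is NP-hard to compute the range of KTA. This holds even if $d=1$, $\phi(x)=(x,|x|)$, and we only ask whether $\underline A=0$.*

*Proof.* We use the NP-hard *partition* problem [3]: given positive integers $s_1,\ldots,s_k$, with $k\ge2$, decide whether $\sum_{i=1}^k\varepsilon_i\cdot s_i=0$ for some signs $\varepsilon_i\in\{-1,1\}$.

Let $S=s_1+\ldots+s_k$. In polynomial time, we form the following $n=2k$ examples:

- $k$ positive examples $x^{(i)}\in[-s_i,s_i]$, $i=1,\ldots,k$;
- $k$ exactly known negative examples, namely $S/2$, $-S/2$, and $k-2$ zeros.

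Since $\phi(S/2)\neq0$, the denominator of $A$ is always positive. So $A$ is continuous on the box of possible data and attains its minimum $\underline A$.

By bilinearity of the inner product, the numerator of $A$ is $\|v\|^2$, where

$$v\stackrel{\text{def}}{=}\sum_{i=1}^n y_i\cdot\phi(x^{(i)})=\left(\sum_{i=1}^k x^{(i)},\ \ \sum_{i=1}^k|x^{(i)}|-S\right).$$

Thus $\underline A=0$ if and only if $v$ can be $0$.

Since $|x^{(i)}|\le s_i$, the second coordinate of $v$ is $0$ exactly when $x^{(i)}=\varepsilon_i\cdot s_i$ for some signs $\varepsilon_1,\ldots,\varepsilon_k$. The first coordinate is then $\sum_{i=1}^k\varepsilon_i\cdot s_i$. So $v$ can be $0$ if and only if the partition instance has a solution. ∎

**Theorem 2.** *For interval data, it is NP-hard to compute the range of CSM. This holds even if $d=1$, $\phi(x)=(x,|x|)$, and we only ask whether $\underline C=0$.*

*Proof.* We use the same examples. Since $\phi(S/2)\ne\phi(-S/2)$, we always have $s_w>0$. So $C$ is continuous and non-negative, and it attains its minimum.

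We have $C=0$ exactly when $s_b=0$, i.e., when $\phi^+=\phi^-$. Each class has $k$ examples, so $\phi^+-\phi^-=v/k$. Hence $\underline C=0$ if and only if $v$ can be $0$, i.e., if and only if the partition instance has a solution. ∎

*Comment: other normalizations.* The first formula for $A$ in [6] is printed without the square root, and the kernel-matrix algorithm for CSM in [6] uses $\|\phi^+-\phi^-\|^2$ in place of $s_b$. Neither change affects where the measures vanish, so both proofs also cover these versions.

*Comment: approximate computation.* The theorems are now proved, but the same examples give a little more. An approximation to within a multiplicative factor tells $0$ from a positive number. So it is NP-hard to approximate $\underline A$ or $\underline C$ to within any factor.

It is also NP-hard to compute them to a given absolute accuracy written in binary. To see this, suppose that the partition instance has no solution. For any possible data, choose signs with $x^{(i)}=\varepsilon_i\cdot|x^{(i)}|$. Then $\sum\varepsilon_i\cdot s_i$ is a non-zero integer, so

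$$1\le\left|\sum_{i=1}^k\varepsilon_i\cdot s_i\right|\le\left|\sum_{i=1}^k x^{(i)}\right|+\sum_{i=1}^k\left(s_i-|x^{(i)}|\right)=|v_1|+|v_2|,$$

and therefore $\|v\|^2\ge1/2$. Since $\|\phi(x^{(i)})\|^2\le2S^2$ for all $i$, the denominator of $A$ is at most $2n^2S^2$. For CSM, we have $s_b=\|v\|^2/n$ and

$$s_b+s_w=\sum_{i=1}^n\|\phi(x^{(i)})\|^2-n\cdot\|\bar\phi\|^2\le2nS^2.$$

Thus both $\underline A$ and $\underline C$ are at least $\delta=1/(4n^2S^2)$, whereas both are $0$ for a solvable instance. The accuracy $\delta/3$ has polynomial bit length and separates the two cases.

## 3 Conclusion

For two classes of equal size, KTA and CSM vanish in the same situation, namely when the classes have the same average feature vector. For the features $x$ and $|x|$, asking whether interval data allow this already includes the partition problem. This observation proves both NP-hardness theorems of [6]. As in that paper, we use one measured quantity and two continuous piecewise linear features, but the features no longer depend on the instance.
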